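# A direct proof of the Dobrushin bound in invariance based domain generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor trained in several environments is useful only if its error stays controlled in a new one. Shui, Wang and Gagné bounded this error by the average source error, an invariance term, and the test shift multiplied by the Dobrushin coefficient of the representation. Their proof moves the test distribution to the latent space and quotes the strong data-processing inequality. In this paper, we move the loss to the input space instead. The full theorem then follows from three applications of a one-line estimate, with no contraction theorem, coupling or decomposition of measures. The same three inequalities also give the exact worst-case gap between test and source errors.

**Keywords:** Domain Generalization · Total Variation · Dobrushin Coefficient

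## 1 Introduction

Learning systems are often deployed on data that differ from their training data. *Domain generalization* studies this situation when several source environments are available and the test environment is not. A common strategy is to learn a representation under which the sources look alike.

Shui, Wang and Gagné [8] showed that such invariance can leave a predictor sensitive to an unseen shift. Their main theorem bounds the sensitivity by the Dobrushin coefficient of the representation, which motivates regularizing it. The step that produces this coefficient is imported from information theory, and it controls all bounded functions of the representation at once. The theorem, however, concerns one loss function per class. *Can the bound be read directly from that function?*

**Contributions.** (1) We prove Theorem 1 of [8], with the same assumptions and constants, from the definition of total variation and basic integration. (2) We identify the step of the earlier argument that can be removed, even when its quoted inequality is given the shortest proof we know. (3) As a by-product, we find the best possible bound on the gap in terms of the parameters of the theorem. The device of letting a kernel act on functions is classical, and is credited in Sec. 4.

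## 2 Background and Motivation

We use the setting of [8]. The input space $\mathcal X$ and the latent space $\mathcal Z$ are arbitrary measurable spaces, and the label set $\mathcal Y$ is finite. An environment $\mathcal D$ provides an input distribution $\mathcal D(x|y)$ for each class $y$. The representation is a Markov kernel $\Phi$ from $\mathcal X$ to $\mathcal Z$, possibly deterministic. It induces the latent distribution $\mathcal D(z|y)$, which gives mass $\mathbb E_{x\sim\mathcal D(x|y)}\Phi(A|x)$ to an event $A\subseteq\mathcal Z$. A classifier $h$ incurs the loss $\mathcal L(h(z),y)$, assumed measurable in $z$.

For a class $y$, define the loss of a latent point and the expected loss of an input:

$$
\ell_y(z)=\mathcal L(h(z),y),\qquad f_y(x)=\mathbb E_{z\sim\Phi(\cdot|x)}\,\ell_y(z).
$$

By iterated expectation, the risk of this class can be computed on either space:

$$
R_y(\mathcal D):=\mathbb E_{z\sim\mathcal D(z|y)}\,\ell_y(z)=\mathbb E_{x\sim\mathcal D(x|y)}\,f_y(x).\tag{1}
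$$

Eq. (1) suggests the proof. The sources are assumed close to each other on $\mathcal Z$, so we compare them through $\ell_y$. The test environment is assumed close to a source on $\mathcal X$, so we compare those two through $f_y$. No distance needs to be transferred between the spaces.

## 3 Theoretical Analysis

We first fix the quantities in the statement.

**Performance Metric.** The balanced error rate gives all classes equal weight:

$$
\mathrm{BER}_{\mathcal D}(h,\Phi)=\frac1{|\mathcal Y|}\sum_y R_y(\mathcal D).
$$

**Invariance and Smoothness Criteria.** Both are measured in total variation. The distance and the Dobrushin coefficient are

$$
d_{\mathrm{TV}}(P\|Q)=\sup_A|P(A)-Q(A)|,\qquad
\alpha_{\mathrm{TV}}(\Phi)=\sup_{x,x'\in\mathcal X}d_{\mathrm{TV}}\big(\Phi(\cdot|x)\,\|\,\Phi(\cdot|x')\big).
$$

We abbreviate $\alpha=\alpha_{\mathrm{TV}}(\Phi)$.

**Theorem 1** (Shui, Wang and Gagné [8]). *Assume that*

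*i) $\mathcal S_1,\dots,\mathcal S_T$ are the sources and $\mathcal T$ is the test environment;*

*ii) $0\le\mathcal L\le1$;*

*iii) on $\mathcal Z$, $d_{\mathrm{TV}}(\mathcal S_i(z|y)\|\mathcal S_j(z|y))\le\kappa$ for all $i,j,y$;*

*iv) on $\mathcal X$, $\min_t d_{\mathrm{TV}}(\mathcal T(x|y)\|\mathcal S_t(x|y))\le\epsilon$ for all $y$.*

*Then*

$$
\mathrm{BER}_{\mathcal T}(h,\Phi)\le\frac1T\sum_{t=1}^T\mathrm{BER}_{\mathcal S_t}(h,\Phi)+\kappa+\alpha_{\mathrm{TV}}(\Phi)\,\epsilon .
$$

**Discussions.** The proof, given in the appendix, uses one fact: changing a distribution changes the mean of a function by at most the total variation distance times the width of the function's range. This fact is applied once for each parameter.

(1) The loss $\ell_y$ lies in $[0,1]$, so changing the input changes $f_y$ by at most $\alpha$.

(2) Hence $f_y$ lies in an interval of length $\alpha$, and passing from the test environment to its nearest source costs at most $\alpha\epsilon$. That source may differ between classes.

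(3) Passing from that source to any other costs at most $\kappa$, again because $\ell_y$ lies in $[0,1]$.

### 3.1 Relation with the strong data-processing inequality

The proof in [8] first bounds the difference between the test risk and the nearest source risk by their distance on $\mathcal Z$. It then compares the sources, as in item (3) above, which we keep. Finally, it bounds the latent distance by quoting Dobrushin's theorem

$$
\sup_{P\ne Q}\frac{d_{\mathrm{TV}}(P\Phi\|Q\Phi)}{d_{\mathrm{TV}}(P\|Q)}=\alpha_{\mathrm{TV}}(\Phi),\tag{2}
$$

where $P\Phi$ denotes the latent distribution induced by $P$.

A self-contained version of that argument must prove the upper bound in (2). This can be done by a Jordan decomposition or a maximal coupling. The shortest way we know is by duality: bound the range of $\Phi(A|\cdot)$, change the measure on $\mathcal X$, and take the supremum over events $A$. The table compares our proof with this completion.

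| Step | [8], with (2) proved by duality | This paper |
|---|---|---|
| Bound a range by $\alpha$ | for every $\Phi(A\mid\cdot)$ | for $f_y$ |
| Compare test and source on $\mathcal X$ | for every $\Phi(A\mid\cdot)$ | for $f_y$ |
| Take a supremum to obtain a latent distance | needed | absent |
| Convert that distance back into a risk | needed | absent |
| Compare the sources on $\mathcal Z$ | needed | needed |

Our estimates are of the same kind as those in the duality proof. The saving is that they apply to the loss itself, which removes the passage from risks to a latent distance and back. Eq. (2) is neither used nor derived.

### 3.2 Tightness of the bound

The proof yields two further facts at no cost. The nearest source pays no invariance term, and no two risks of a class differ by more than $\alpha$. These are the only improvements available in the worst case.

**Proposition 1.** *Under the assumptions of Theorem 1, with $\epsilon\le1$,*

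$$
\mathrm{BER}_{\mathcal T}(h,\Phi)-\frac1T\sum_{t=1}^T\mathrm{BER}_{\mathcal S_t}(h,\Phi)\le\alpha\epsilon+\Big(1-\frac1T\Big)\min\{\kappa,\ \alpha(1-\epsilon)\}.
$$

*For every $T\ge1$ and all $\alpha,\kappa,\epsilon\in[0,1]$, some binary classification problem with the 0-1 loss attains equality.*

In particular, neither the coefficient of $\kappa$ nor that of $\alpha\epsilon$ in Theorem 1 can be replaced by a smaller universal constant.

## 4 Related Work

**Risk bounds under distribution shift.** Comparing risks through total variation is standard in domain adaptation; see Ben-David et al. [3]. Albuquerque et al. [1] combine discrepancies among sources with the discrepancy between the test environment and a source mixture. More recently, Yeom et al. [9] treat Lipschitz losses through class-conditional Wasserstein distances. The closest work is [8], to which Theorem 1 and the comparison through a nearest source are due. We know of no other published proof of that theorem.

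**Relation with contraction of Markov kernels.** The coefficient $\alpha_{\mathrm{TV}}$ and Eq. (2) go back to Dobrushin [5], and Polyanskiy and Wu [7] survey the related data-processing inequalities. It is also classical that a kernel shrinks the oscillation of a function by this coefficient. See Arlotto and Steele [2, Sec. 3] or Del Moral and Jasra [4, Sec. 3.4], and see Gaubert and Qu [6] for the duality between the two statements. Inequality (3) below is standard, and (4) is an instance of the oscillation bound. We prove both and claim neither as new. Our contribution is the shorter route to Theorem 1 and the sharp form in Proposition 1.

## 5 Conclusion

The Dobrushin coefficient enters the test error bound because it limits how much the expected loss varies between inputs. With this observation, each assumption can be used on the space where it is stated. Three elementary inequalities then give both the theorem and its optimal form.

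## Appendix: Proof

**Proof of Theorem 1.** Let $P,Q$ be probability measures and let $g$ be measurable with values in $[a,a+c]$. Integrating the identity $g=a+\int_a^{a+c}\mathbf 1\{g>u\}\,du$ gives

$$
\mathbb E_Pg-\mathbb E_Qg=\int_a^{a+c}\big[P(g>u)-Q(g>u)\big]\,du\le c\,d_{\mathrm{TV}}(P\|Q).\tag{3}
$$

Fix $y$, and let $s$ attain the minimum in iv). Applying (3) to $\ell_y$ under $\Phi(\cdot|x)$ and $\Phi(\cdot|x')$ gives

$$
f_y(x)-f_y(x')\le\alpha\qquad\text{for all }x,x',\tag{4}
$$

so $f_y$ takes values in $[\inf f_y,\ \inf f_y+\alpha]$. In view of (1), applying (3) to $f_y$ with iv), and to $\ell_y$ with iii), gives

$$
R_y(\mathcal T)-R_y(\mathcal S_s)\le\alpha\epsilon,\qquad R_y(\mathcal S_s)-R_y(\mathcal S_t)\le\kappa\quad\text{for all }t.\tag{5}
$$

Add these two inequalities and average over $t$ and $y$. ∎

**Proof of Proposition 1.**

*Upper bound.* Fix $y$ and $s$ as above. By (1) and (4), all risks $R_y(\mathcal D)$ lie in one interval of length $\alpha$. Together with (5), this shows that each of the $T-1$ indices $t\ne s$ satisfies

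$$
R_y(\mathcal T)-R_y(\mathcal S_t)\le\min\{\alpha\epsilon+\kappa,\ \alpha\}=\alpha\epsilon+\min\{\kappa,\ \alpha(1-\epsilon)\}.
$$

For $t=s$, the difference is at most $\alpha\epsilon$. Averaging over $t$ and $y$ proves the bound.

*Equality.* Take $\mathcal X=\mathcal Z=\mathcal Y=\{0,1\}$, $h(z)=z$ and the 0-1 loss. Let $\Phi$ flip its input with probability $(1-\alpha)/2$, so that its Dobrushin coefficient is $\alpha$. For $p\in[0,1]$, let $\mathcal D_p$ have uniform labels, with $x\ne y$ having probability $p$ in each class. Then $z\ne y$ has probability

$$
R_y(\mathcal D_p)=\frac{1-\alpha}{2}+\alpha p
$$

in each class. The class-conditional distance between $\mathcal D_p$ and $\mathcal D_q$ is therefore $|p-q|$ on $\mathcal X$ and $\alpha|p-q|$ on $\mathcal Z$.

Put $\delta=\min\{\kappa/\alpha,\ 1-\epsilon\}$, with $\delta=0$ if $\alpha=0$, and choose

$$
\mathcal T=\mathcal D_1,\qquad\mathcal S_1=\mathcal D_{1-\epsilon},\qquad\mathcal S_t=\mathcal D_{1-\epsilon-\delta}\quad(2\le t\le T).
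$$

Assumption iii) holds because $\alpha\delta\le\kappa$, and iv) holds with $t=1$. The gap equals $\alpha\epsilon+(1-1/T)\,\alpha\delta$, and $\alpha\delta=\min\{\kappa,\alpha(1-\epsilon)\}$. ∎
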